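# From Bernstein's Inequality to Convex Domination for Processes with Bounded Predictive Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare sums of functions of a time series with the same sums for independent data. Suppose the predictive densities are bounded relative to the marginal laws. We show that one scalar inequality of Bernstein type is then equivalent to domination in the convex order, up to a constant factor, for all vector-valued functions at once. Talagrand's inequality and the matrix Bernstein inequality therefore pass to such series with no logarithmic loss and no entropy or mixing condition. For observations restricted to a compact window on which the marginal density is bounded away from zero, we verify domination in two cases: geometrically ergodic autoregressions with bounded transition density, and linear processes with summable coefficients whose innovations have a Lipschitz density and an exponential moment. Geometric ergodicity is necessary when the window is a small set, and the exponential moment cannot be dropped.

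**Keywords:** Convex order; Coupling; Empirical processes; Kernel estimation; Linear processes; Markov chains; Martingale.

## 1 Introduction

Many time series, including linear processes and contracting nonlinear autoregressions, have the form

$$X_t=F(\ldots,\varepsilon_{t-1},\varepsilon_t) \tag{1}$$

with independent and identically distributed (iid) innovations $\varepsilon_t$. Wu (2003) studied kernel estimators based on the lag vectors $\mathbf X_t=(X_t,\ldots,X_{t-p+1})$. He assumed that the predictive density of $\mathbf X_t$ is bounded and has short memory. By splitting each estimator into a martingale and a smooth part, he recovered the rates known for independent data. He expected the same to happen in testing, model selection and minimax theory.

These subjects rest on inequalities for sums

$$S=\sum_t\{g_t(Y_t)-\mathbb Eg_t(Y_t)\},$$

where $Y_t$ is an observation and $g_t$ is vector-valued. The coordinates of $g_t$ may run through a family of kernels, the tests between pairs of models, or the entries of a matrix. We ask whether one comparison can replace the task of reproving each inequality under dependence. Let $S^*$ be the same sum for independent observations. We say that $(Y_t)$ is *dominated with constant $C$* if

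$$\mathbb E\Phi(S)\le \mathbb E\Phi(CS^*) \tag{2}$$

for every $d$, all bounded measurable $\mathbb R^d$-valued functions $g_t$, and every convex $\Phi$ on $\mathbb R^d$.

Our main result is that, when the predictive densities are bounded relative to the marginal laws, (2) is equivalent to a scalar Bernstein inequality. In that case there is an independent sequence $(Y_t^*)$ with the same marginal laws $\mu_t$ such that

$$\mathbb P(Y_t^*\in\cdot\mid Y_1,Y_2,\ldots)=C^{-1}\delta_{Y_t}+(1-C^{-1})\mu_t . \tag{3}$$

Thus the series has an unbiased noisy copy whose terms are exactly independent.

Wu's density bound gives the required relative bound on any window where the marginal density is bounded away from zero. On compact windows of this kind we prove (2), with $C$ free of the sample size, for the following processes.

- Geometrically ergodic autoregressions with bounded transition density.
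- Linear processes with a Lipschitz innovation density, summable coefficients and an exponential moment.
- Linear processes with a Lipschitz, log-Sobolev innovation density and a bounded spectral density.

Each case comes with a converse. The exponential moment is stronger than the finite variance used by Wu, but (2) can fail without it. It can also fail without the window.

Earlier work mostly treats one inequality at a time. Under geometric mixing, Merlevède, Peligrad and Rio (2009), Adamczak (2008) and Banna, Merlevède and Youssef (2016) obtained the Bernstein, Talagrand and matrix Bernstein inequalities with additional logarithmic factors. Samson (2000) and Paulin (2015) avoid such factors under uniform mixing or a spectral gap. Alquier and Doukhan (2026) give recent results for chains with infinite memory. For processes of the form (1), Phandoidaen and Richter (2022) bound empirical processes by bracketing entropy.

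Direct comparisons with independent data are rarer. Neumann (1998) and de Bernardini, Gallesco and Popov (2018) couple dependent and independent samples, but do not obtain (2). Convex comparisons are classical for sampling without replacement (Hoeffding, 1963) and for real sums of negatively associated variables (Shao, 2000). Rao (2019) compares Markov sums of fixed vectors with scalar weights to Gaussian sums. We know of no earlier form of (2) for autoregressions or infinite moving averages.

Our proof uses Wu's decomposition. An explicit coupling handles the martingale. The smooth part requires a variant of the Bernoulli theorem of Bednorz and Latała (2014), in the spirit of its extension to empirical processes by Bednorz and Martynek (2022). Several ideas in this step are borrowed.

- The passage from optimal couplings to the convex order is that of van Handel (2025), who built on Liu (2025) to compare sub-Gaussian and Gaussian vectors.
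- The lower bound through a Bayesian estimation problem is due to Zadik (2026), and the use of Cauchy noise to Liu and Zadik (2026).
- We chain with mutual information, as in Asadi, Abbe and Verdú (2018), and truncate adaptively, as in Ossiander (1987).

We prove in full what is needed from this line of work.

Section 2 states the main results. Section 3 applies them to nonlinear and linear time series, and Section 4 contains the remaining proofs.

## 2 Main Results

Let $Y=(Y_1,Y_2,\ldots)$ be a finite or infinite sequence with values in a standard Borel space, adapted to a filtration $(\mathcal F_t)_{t\in\mathbb Z}$. Let $Y_t^*$ be independent with laws $\mu_t$. In our applications $\mu_t$ is the law of $Y_t$, but the theorems of this section do not require that.

For a sequence $g=(g_t)$ of bounded measurable functions with finitely many nonzero terms, put

$$S(g)=\sum_t\{g_t(Y_t)-\mathbb Eg_t(Y_t)\},\qquad S^*(g)=\sum_t\{g_t(Y_t^*)-\mu_tg_t\}.$$

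For real $g$ write $\|g\|^2=\sum_t\mu_tg_t^2$ and $\|g\|_\infty=\sup_{t,y}|g_t(y)|$. The letter $L$ denotes universal constants, which may change from line to line.

**Condition 1.** *There are an integer $m\ge1$ and a constant $\kappa$ such that, for every $t$, the conditional law of $Y_t$ given $\mathcal F_{t-m}$ has a density $q_t\le\kappa$ with respect to $\mu_t$.*

We say that a random linear functional $T$ has *Bernstein constant $B$* if

$$\mathbb E\exp\{T(g)/B\}\le\exp(\|g\|^2)\quad\text{for all real } g \text{ with }\|g\|_\infty\le1. \tag{4}$$

Since $e^x\le1+x+x^2$ for $|x|\le1$, the functional $S^*$ has Bernstein constant $1$. If $T_1$ and $T_2$ have constants $B_1$ and $B_2$, then $T_1\pm T_2$ has constant $B_1+B_2$, by convexity of the exponential.

### 2.1 The comparison theorem

**Theorem 1.** *Assume Condition 1.*

*(a) Suppose $S$ has Bernstein constant $B$, and let $C=L(B+m\kappa)$. Then $Y$ and $Y^*$ can be defined on one probability space so that*

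$$C\,\mathbb E\{S^*(g)\mid Y\}=S(g)\quad\text{for every } g. \tag{5}$$

*In particular $Y$ is dominated with constant $C$.*

*(b) If $Y$ is dominated with constant $C$, then $S$ has Bernstein constant $C$.*

When $\mu_t$ is the law of $Y_t$, (5) is the same as (3). To check (4), write $S=M+H$, where

$$M(g)=\sum_t\{g_t(Y_t)-\mu_t(g_tq_t)\},\qquad H(g)=\sum_t\mu_t\{g_t(q_t-\mathbb Eq_t)\}.$$

**Theorem 2.** *Assume Condition 1.*

*(a) If $H$ has Bernstein constant $B_0$, then (5) holds with $C=L(B_0+m\kappa)$.*

*(b) Let $Y_t$ be a fixed measurable function of $(\ldots,\varepsilon_{t-1},\varepsilon_t)$, let these innovations generate $\mathcal F_t$, and let $\mu_t=\mu$. Put $\mathcal P_j=\mathbb E(\cdot\mid\mathcal F_j)-\mathbb E(\cdot\mid\mathcal F_{j-1})$. Suppose there are positive numbers $\theta_k$, $k\ge m$, such that*

$$\mathbb E\big[\exp\{\|\mathcal P_0q_k\|_{L^2(\mu)}/\theta_k\}\mid\mathcal F_{-1}\big]\le2\ \text{ a.s.},\qquad \Theta=\sum_{k\ge m}\theta_k<\infty. \tag{6}$$

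*Then $H$ has Bernstein constant $\Theta$.*

Condition (6) is a conditional exponential-moment version of the short-memory conditions in Wu (2003).

We apply these results to windows. For a Borel set $A\subset\mathbb R^p$, let $Y_t=\mathbf X_t$ if $\mathbf X_t\in A$, and let $Y_t$ equal an extra point $\partial$ otherwise. Functions of $Y_t$ are the functions of $\mathbf X_t$ that are constant off $A$. Let $\mu$ be the law of $Y_t$, and let $C_n(A)$ be the least constant with which $(Y_1,\ldots,Y_n)$ is dominated.

Suppose the conditional density of $\mathbf X_t$ given $\mathcal F_{t-p}$ is at most $f_*$, and the marginal density $f$ is bounded away from zero on $A$. Then Condition 1 holds with

$$m=p,\qquad \kappa=\max\{f_*/\inf\nolimits_Af,\ 1/\mathbb P(\mathbf X_0\notin A)\}. \tag{7}$$

The second entry is omitted if $\mathbb P(\mathbf X_0\notin A)=0$.

*Remark 1.* Regression is covered as well. Let the errors $\vartheta_t$ be identically distributed, $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. The pairs $(Y_t,\vartheta_{t+1})$ satisfy Condition 1 with lag $m+1$ and the same $q_t$, relative to the product of $\mu_t$ and the error law. Their smooth part is $H$ evaluated at the average of $g$ over the error, and averaging increases neither norm in (4). So the pairs are dominated whenever $H$ has a Bernstein constant.

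### 2.2 Inequalities inherited from independent data

**Corollary 1.** *Assume (5).*

*(a) Let $\mathcal G$ be any countable set of real sequences $g=(g_t)_{t\le n}$ with $\|g\|\le\sigma$ and $\|g\|_\infty\le U$. Put $Z=\sup_{\mathcal G}|S(g)|$ and $Z^*=\sup_{\mathcal G}|S^*(g)|$. Then $\mathbb EZ^r\le C^r\,\mathbb E(Z^*)^r$ for $r\ge1$, and*

$$\mathbb P\{Z> LC(\mathbb EZ^*+\sigma\sqrt x+Ux)\}\le e^{-x},\qquad x\ge1. \tag{8}$$

*(b) Let $g_t$ take values in the symmetric $d\times d$ matrices, with $\lambda_{\max}(g_t-\mu_tg_t)\le U$. Let $v$ be the operator norm of $\sum_t\mu_t(g_t-\mu_tg_t)^2$. Then*

$$\mathbb P\{\lambda_{\max}(S(g))\ge Cx\}\le d\exp\Big(-\frac{x^2}{2v+2Ux/3}\Big),\qquad x>0.$$

*(c) Let $Z_n$ and $Z_n^*$ be suprema as in (a) over classes $\mathcal G_n$. If $\mathbb E\sup_nZ_n^*<\infty$ and $\limsup_nZ_n^*\le z$ a.s. for a constant $z$, then $\limsup_nZ_n\le Cz$ a.s.*

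*Proof.* By (5), $Z\le C\,\mathbb E(Z^*\mid Y)$. Jensen's inequality gives the moment bound, and the reverse Fatou lemma gives (c).

Talagrand's inequality in moment form states that $\{\mathbb E(Z^*)^r\}^{1/r}\le L(\mathbb EZ^*+\sigma\sqrt r+Ur)$ (Giné, Latała and Zinn, 2000). Markov's inequality with $r=x$ gives (8).

For (b), the trace exponential is convex. Tropp (2012) shows that $\mathbb E\operatorname{tr}e^{\lambda S^*(g)}\le d\exp\{\lambda^2v/(2-2\lambda U/3)\}$ for $0<\lambda<3/U$. By (2), the same bound holds with $S(g)/C$ in place of $S^*(g)$. Apply Markov's inequality with $\lambda=x/(v+Ux/3)$. ♢

For example, let $f_n$ be the kernel density estimator with bandwidth $b\le1/2$ and a Lipschitz kernel supported in the unit ball. Suppose $f$ and $A$ are bounded and $\sup_nC_n(A)<\infty$. Insert into (8) the standard bound on $\mathbb EZ^*$ (Giné and Guillou, 2001, Proposition 2.1). With probability at least $1-e^{-x}$,

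$$|f_n-\mathbb Ef_n|\le c(\sqrt u+u),\qquad u=\frac{\log(1/b)+x}{nb^p},$$

at all points whose $b$-neighbourhood lies in $A$. This is the bound for independent data, at every sample size and confidence level.

## 3 Applications

### 3.1 Nonlinear time series

Consider $X_t=R(X_{t-1},\ldots,X_{t-p},\varepsilon_t)$, where $\varepsilon_t$ is independent of the past. Let $\mathcal F_t$ be the natural filtration of the Markov chain $\mathbf X_t$. We use the terminology of Meyn and Tweedie (1993), with geometric ergodicity understood from almost every starting point.

**Theorem 3.** *Let $\mathbf X_t$ be stationary, irreducible and aperiodic, with a bounded $p$-step transition density. Let $A$ have positive probability, and let $f$ be bounded away from zero on $A$. If the chain is geometrically ergodic, then $\sup_nC_n(A)<\infty$. If $A$ is a small set, the converse also holds.*

*Proof.* Condition 1 holds by (7). By the Markov property,

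$$H(g)=\sum_t\{h_t(\mathbf X_{t-p})-\mathbb Eh_t(\mathbf X_{t-p})\},\qquad |h_t|\le\kappa\,\mu|g_t|\le\kappa(\mu g_t^2)^{1/2}.$$

Dedecker and Gouëzel (2015) prove the following for stationary geometrically ergodic chains. If a function of the path changes by at most $c_t$ when its $t$th argument changes, then it deviates from its mean by more than $x$ with probability at most $2\exp\{-x^2/(c\sum c_t^2)\}$, where $c$ depends only on the chain. So $H(g)$ is centred and sub-Gaussian, with variance factor at most a constant times $\|g\|^2$. This gives (4) for $H$, and Theorem 2(a) applies.

Conversely, suppose $C_n(A)\le B$ for all $n$, with $B\ge1$. Let $I$ be a set of $k$ times. By Theorem 1(b), we may apply (4) with $g_t=-\mathbf 1_A/(4B)$ for $t\in I$ and $g_t=0$ otherwise. Markov's inequality gives

$$\mathbb P\Big\{\sum_{t\in I}\mathbf 1_A(\mathbf X_t)\le k\mu(A)/2\Big\}\le\exp\{-k\mu(A)/(16B^2)\}. \tag{9}$$

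Suppose $A$ is small for the $r$-step kernel, and split the $r$-skeleton. Each visit to $A$ is then a regeneration with a fixed probability $\delta>0$, independently of the past. By (9), the stationary probability of no regeneration in $k$ steps is at most $e^{-ck}+(1-\delta)^{k\mu(A)/2}$.

The atom has positive stationary probability, so its return time also has an exponential tail. By Kendall's theorem (Meyn and Tweedie, 1993, Chapter 15), the skeleton is geometrically ergodic, and hence so is the chain. ♢

*Example 1.* Let $X_t=\alpha X_{t-1}+\varepsilon_t(\beta^2+\gamma^2X_{t-1}^2)^{1/2}$ with standard normal innovations, $\beta\gamma\ne0$ and $\mathbb E\log|\alpha+\gamma\varepsilon_0|<0$. The chain is geometrically ergodic (Borkovec and Klüppelberg, 2001). Its transition density is bounded, and $f$ is continuous and positive. So it is dominated on every compact window, although $X_t$ need not have a mean.

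*Example 2.* The window cannot be omitted in Theorem 3. Let $X_t=X_{t-1}/2+\varepsilon_t$ with Cauchy innovations. Take $g_t=\mathbf 1_{(x,\infty)}$ for $t\le n$ and $\Phi(s)=(s-C)_+$, and put $u=\mathbb P(X_0>x)$. As $x\to\infty$, all $n$ observations exceed $x$ with probability at least $c_nu$, where $c_n>0$. The right side of (2) is $O(u^2)$. Hence domination of the uncensored sample forces $C\ge n$.

### 3.2 Linear processes

Let $X_t=\sum_{i\ge0}a_i\varepsilon_{t-i}$ with $a_0=1$ and $\sum a_i^2<\infty$. Assume that $\varepsilon_0$ has mean $0$, variance $1$ and a Lipschitz density $f_\varepsilon$. Then $f$ is bounded and Lipschitz. Let $\lambda_n\ge1$ be the largest eigenvalue of the covariance matrix of $(X_1,\ldots,X_n)$, and write $|A|$ for Lebesgue measure.

**Theorem 4.** *In (a)–(c), let $A_0$ be a compact set on which $f>0$, and let $A\subset A_0$. The constant $c$ depends on neither $n$ nor $A$.*

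*(a) If $\sum|a_i|<\infty$ and $\mathbb Ee^{\delta|\varepsilon_0|}<\infty$ for some $\delta>0$, then $C_n(A)\le c$.*

*(b) If the law of $\varepsilon_0$ satisfies a logarithmic Sobolev inequality, then $C_n(A)\le c(1+\sqrt{|A|\lambda_n})$.*

*(c) If $p=1$ and $J=\int(f_\varepsilon')^2/f_\varepsilon<\infty$, then $C_n(A)^2\ge\lambda_nJ^{-1}\int_A(f')^2/f$.*

*(d) Let $p=1$ and $\mathbb Ee^{\delta|\varepsilon_0|}=\infty$ for all $\delta>0$. Then there is a summable sequence $(a_i)$ such that $\sup_nC_n(A)=\infty$ for every bounded $A$ of positive probability.*

*Proof.* Put $\mathbf W_t=\mathbb E(\mathbf X_t\mid\mathcal F_{t-p})$. The vector $\mathbf X_t-\mathbf W_t$ is a unit triangular transform of the last $p$ innovations. It is independent of $\mathcal F_{t-p}$ and has a bounded Lipschitz density $f_p$. Since $f$ is continuous and positive on the compact set $A_0$, we have $\mathbb P(\mathbf X_0\notin A_0)>0$. So (7) bounds $\kappa$ uniformly in $A$.

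Moreover $q_t=Q(\mathbf W_t)$, where

$$Q(w)(y)=\frac{f_p(y-w)}{f(y)}\ \ (y\in A),\qquad Q(w)(\partial)=\frac{1-\int_Af_p(y-w)\,dy}{\mu(\partial)}.$$

It follows that

$$\|Q(w)-Q(w')\|_{L^2(\mu)}\le c|A|^{1/2}|w-w'|. \tag{10}$$

(a) Let $\mathbf W_k'$ be $\mathbf W_k$ with $\varepsilon_0$ replaced by an independent copy. Then $\mathcal P_0q_k=\mathbb E\{Q(\mathbf W_k)-Q(\mathbf W_k')\mid\mathcal F_0\}$. By (10), for $k\ge p$,

$$\|\mathcal P_0q_k\|_{L^2(\mu)}\le c\,(|a_k|+\cdots+|a_{k-p+1}|)(|\varepsilon_0|+1).$$

So (6) holds with $\Theta\le c$, and Theorem 2 applies.

(b) For $0\le l<p$, the $l$th coordinate of $\mathbf W_t$ is $X_{t-l}$ minus a fixed finite moving average. The linear map from the innovations to $(\mathbf W_t)_{1\le t\le n}$ therefore has $\ell^2$ operator norm at most $c\sqrt{\lambda_n}$. By (10) and the Cauchy–Schwarz inequality, $H(g)$ is a Lipschitz function of the innovations with constant $c\sqrt{|A|\lambda_n}\,\|g\|$.

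Tensorization and Herbst's argument (Ledoux, 2001, Chapter 5) give

$$\mathbb Ee^{sH(g)}\le\exp(cs^2|A|\lambda_n\|g\|^2).$$

To be precise, we apply this with all but finitely many innovations set to zero, and pass to the limit by bounded convergence. Now use Theorem 2(a).

(c) Put $\eta_j=-(f_\varepsilon'/f_\varepsilon)(\varepsilon_j)$, and let $a_i=0$ for $i<0$. For smooth $h$ of compact support, integration by parts gives $\mathbb E\{h(X_t)\eta_j\}=-a_{t-j}\int hf'$. Since $f$ and $f'$ are bounded, this extends by $L^2$ approximation to $h=-\mathbf 1_Af'/f$. For this $h$, both $-\int hf'$ and $\mathbb Eh^2(X_0)$ equal $J_A=\int_A(f')^2/f$.

Let $(w_t)$ be a unit eigenvector for $\lambda_n$. The variables $\eta_j/\sqrt J$ are centred and orthonormal, so Bessel's inequality gives

$$\operatorname{var}\sum_tw_th(X_t)\ge\frac{J_A^2}{J}\sum_j\Big(\sum_tw_ta_{t-j}\Big)^2=\frac{J_A^2\lambda_n}{J}.$$

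For independent data the variance is at most $J_A$. Take $\Phi(s)=s^2$ in (2).

(d) Choose $x_j\ge j^4$ with $\mathbb P(|\varepsilon_0|>x_j)\ge\exp(-x_j/j^4)$. Partition the positive integers into consecutive blocks $I_j$ of lengths $n_j=\lfloor x_j/j^3\rfloor$, and put $a_i=j/x_j$ on $I_j$. Then $\sum_{i\ge1}a_i\le\sum j^{-2}$.

Given $|\varepsilon_0|>x_j$, we have $|a_t\varepsilon_0|>j$ for $t\in I_j$. By Chebyshev's inequality, each such $X_t$ lies in $A$ with conditional probability $O(j^{-2})$. For large $j$, the event in (9) with $I=I_j$ therefore has probability at least $\frac12\exp(-x_j/j^4)=\exp\{-o(n_j)\}$. The derivation of (9) used only domination, so domination fails. ♢

**Corollary 2.** *Let $p=1$, and let the innovations satisfy the assumptions of Theorem 4(b) and (c), as normal innovations do. Let $A\subset A_0$ with $\int_A|f'|>0$. Then $\sup_nC_n(A)<\infty$ if and only if the spectral density of $X_t$ is essentially bounded. If $|f'|$ is bounded away from zero on $A_0$, then, uniformly in $n$ and such $A$,*

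$$C_n(A)\asymp1+\sqrt{|A|\lambda_n}.$$

*Proof.* Combine (b) and (c) with the facts that $C_n(A)\ge1$ and $\sup_n\lambda_n=\operatorname{ess\,sup}_\omega|\sum_ka_ke^{ik\omega}|^2$. ♢

If $a_i\sim i^{-\beta}$ with $1/2<\beta<1$, then $\lambda_n\asymp n^{2-2\beta}$. In the second case of Corollary 2, windows of length $b_n$ thus have bounded constants exactly when $b_nn^{2-2\beta}=O(1)$. This is the boundary between the two limit laws for kernel estimators in Wu and Mielniczuk (2002). Theorem 4(a) also includes Gaussian processes that are not strongly mixing, such as the example of Gorodetskii (1977).

## 4 Proofs

**Lemma 1.** *Under Condition 1, $Y^*$ can be constructed so that $m\kappa\,\mathbb E\{S^*(g)\mid\mathcal F_\infty\}=M(g)$ for all $g$. In particular $M$ has Bernstein constant $m\kappa$.*

*Proof of Lemma 1.* Let $\rho$ be a uniform residue modulo $m$, independent of $\mathcal F_\infty$. Given $\rho$ and $\mathcal F_\infty$, draw the $Y_t^*$ independently. Use the law $\mu_t$ if $t\not\equiv\rho$, and the law

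$$\kappa^{-1}\delta_{Y_t}+(1-q_t/\kappa)\mu_t$$

if $t\equiv\rho$. The latter is a probability measure by Condition 1.

For bounded $h_t$ put $\eta_t=h_t(Y_t)-\mu_t(h_tq_t)$. Then

$$\mathbb E\Big\{\prod_{t\le k}h_t(Y_t^*)\ \Big|\ \rho,\mathcal F_\infty\Big\}=\prod_{t\le k}\big(\mu_th_t+\kappa^{-1}\eta_t\mathbf 1_{\{t\equiv\rho\}}\big).$$

Along a residue class the $\eta_t$ are martingale differences, so the right side has mean $\prod_t\mu_th_t$. Hence the $Y_t^*$ are independent with laws $\mu_t$. Averaging a single factor over $\rho$ gives the stated identity. The last assertion follows from Jensen's inequality. ♢

*Proof of Theorem 2.* By Lemma 1, $S=M+H$ has Bernstein constant $B_0+m\kappa$. So (a) follows from Theorem 1, which is proved below.

For (b), let $\|g\|_\infty\le1$ and put $b_j=\sum_t\|g_t\|_{L^2(\mu)}\theta_{t-j}$, where $\theta_k=0$ for $k<m$. Then $b_j\le\Theta$, and $\sum_jb_j^2\le\Theta^2\|g\|^2$ by Young's inequality.

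The martingale difference $H_j=\mathcal P_jH(g)$ satisfies

$$|H_j|\le\sum_t\|g_t\|_{L^2(\mu)}\|\mathcal P_jq_t\|_{L^2(\mu)}.$$

It vanishes if $b_j=0$. Otherwise (6) and convexity give $\mathbb E(e^{|H_j|/b_j}\mid\mathcal F_{j-1})\le2$, and so

$$\mathbb E(e^{H_j/\Theta}\mid\mathcal F_{j-1})\le1+\sum_{i\ge2}\Big(\frac{b_j}{\Theta}\Big)^i\,\frac{\mathbb E(|H_j/b_j|^i\mid\mathcal F_{j-1})}{i!}\le1+\frac{b_j^2}{\Theta^2}.$$

The tail $\sigma$-field of the innovations is trivial, so $H(g)=\sum_jH_j$ a.s. Successive conditioning and Fatou's lemma give (4). ♢

For the next three lemmas, suppose that there are $n<\infty$ observations and that each $\mu_t$ has finite support. We regard a real sequence $g$ as a function on the finite set of pairs $(t,y)$, which carries the measure $\nu(t,y)=\mu_t(y)$ of total mass $n$.

A *random function* is a random $G$ taking finitely many such values. It is *centred* if $\mu_tG_t=0$ for all $t$. Expressions such as $S(G)$ mean the linear functional $S$ evaluated at $G$. Define

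$$\Gamma(G)=\sup\mathbb ES^*(G),$$

where the supremum is over all couplings of $G$ and $Y^*$. Our aim is to show that $\mathbb ES(G)\le C\,\Gamma(G)$.

Put $\phi(x)=\min(1,x^2)$ and $d_s(g,g')=\int\phi\{(g-g')/s\}\,d\nu$. A *replica* of $G$ given data $O$ is a fresh draw $G'$ from the conditional law of $G$ given $O$. Let $\widehat G$ be any estimator, possibly randomized, computed from $O$ or from a part of $O$. Then $(G',\widehat G)$ and $(G,\widehat G)$ have the same law. Since $\phi(x+y)\le2\phi(x)+2\phi(y)$, at every point $(t,y)$ we have

$$\mathbb E\phi\{(G-G')/s\}\le4\,\mathbb E\phi\{(G-\widehat G)/s\}. \tag{11}$$

Finally, let $\ell(z)=\sqrt{1+z^2}$ and

$$D(z,z')=\ell(z)-\ell(z')-(z-z')\ell'(z')\ge0.$$

**Lemma 2.** *Let $\zeta$ be standard Cauchy. For all real $a,b$ and every measurable $h:\mathbb R\to\mathbb R$,*

$$\phi(a-b)\le L\,\big[\mathbb ED\{\zeta,h(a+\zeta)\}+\mathbb ED\{\zeta,h(b+\zeta)\}\big].$$

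*Proof of Lemma 2.* After translating $h$, we may take $a=-d$ and $b=d$ with $d\ge0$. For every $z$,

$$D(w+d,z)+D(w-d,z)=\Delta(w)+2D(w,z)\ge\Delta(w),$$

where $\Delta(w)=\ell(w+d)+\ell(w-d)-2\ell(w)\ge0$. Let $\gamma$ be the Cauchy density. The sum of the two expectations is then at least

$$\int\min\{\gamma(w+d),\gamma(w-d)\}\,\Delta(w)\,dw.$$

If $d\le4$, the range $|w|\le1$ contributes at least $2\gamma(5)\ell''(5)d^2$. If $d>4$ and $|w|\le d/2$, then $\Delta(w)\ge2d-(2+d)\ge d/2$ and the minimum is at least $1/(8d^2)$. This range contributes at least $1/16$. ♢

The *experiment at scale $s$* observes

$$O=\big(Y_t^*,\ G_t(Y_t^*)+s\zeta_t\big)_{t\le n}.$$

Here the $\zeta_t$ are iid standard Cauchy, and $G$, $Y^*$, $\zeta$ are independent. Let $e(s)=\mathbb Ed_s(G,G')$, where $G'$ is a replica given $O$. The next lemma says that $\Gamma(G)$ is large when $G$ is hard to estimate.

**Lemma 3.** *If $G$ is centred, then $\int_0^\infty e(s)\,ds\le L\,\Gamma(G)$.*

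*Proof of Lemma 3.* *Step 1.* The variables $V_t=\ell'(\zeta_t)$ are iid, symmetric and bounded by $1$. For each value $y$ of $Y^*$, let $w(y)$ be the maximum of $\mathbb E\sum_tV_tG_t(y_t)$ over all couplings of $G$ and $V$. We claim that

$$\mathbb Ew(Y^*)\le2\,\Gamma(G). \tag{12}$$

Draw $Y^*$, and then draw $(G,V)$ from the corresponding optimal coupling. Each of $G$ and $V$ is separately independent of $Y^*$. Independently for each $t$, keep $Y_t^*$ with probability $(1+V_t)/2$, and otherwise replace it by a fresh draw from $\mu_t$.

The law of the resulting vector $\widetilde Y$ is determined by that of $(Y^*,V)$, so it is $\bigotimes_t\mu_t$. Since $G$ is centred and independent of $Y^*$,

$$\Gamma(G)\ge\mathbb E\sum_tG_t(\widetilde Y_t)=\tfrac12\,\mathbb E\sum_t(1+V_t)G_t(Y_t^*)=\tfrac12\,\mathbb Ew(Y^*).$$

*Step 2.* Now let $G$, $Y^*$, $\zeta$ be independent, and condition on $Y^*=y$. By Kantorovich duality (Villani, 2009, Theorem 5.10), there is a real function $\psi=\psi_y$ on the values of $G$ such that

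$$w(y)=\mathbb E\psi(G)+\mathbb E\max_g\Big\{\sum_tV_tg_t(y_t)-\psi(g)\Big\}.$$

All maxima run over the values of $G$. For $s>0$ put

$$\Psi(s)=\psi(G)+\max_g\Big[s\sum_t\Big\{\ell(\zeta_t)-\ell\Big(\zeta_t+\frac{G_t(y_t)-g_t(y_t)}{s}\Big)\Big\}-\psi(g)\Big].$$

Taking $g=G$ shows that $\Psi\ge0$. As $s\to\infty$, the expression in square brackets tends to $\sum_tV_t\{g_t(y_t)-G_t(y_t)\}-\psi(g)$. Since $V$ is centred and independent of $G$, the limit $\Psi(\infty)$ has conditional mean $w(y)$.

Let $\hat g$ be the maximizer, with ties broken in a fixed order, and put

$$\hat\zeta_t=\{G_t(y_t)+s\zeta_t-\hat g_t(y_t)\}/s.$$

The term $s\sum_t\ell(\zeta_t)$ does not affect the maximizer. Hence $\hat g$ and $\hat\zeta_t$ are functions of the observation $O$ at scale $s$.

As a maximum of finitely many smooth functions, $\Psi$ is locally Lipschitz. Wherever it is differentiable, its derivative is that of any maximizing branch, which equals $\sum_tD(\zeta_t,\hat\zeta_t)$. Integrating in $s$, taking expectations and using (12), we obtain

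$$\int_0^\infty\sum_t\mathbb ED(\zeta_t,\hat\zeta_t)\,ds\le2\,\Gamma(G). \tag{13}$$

*Step 3.* Fix $s$ and $t$. Let $O^{-t}$ be $O$ without its $t$th pair, and let $G''$ be a replica given $O^{-t}$. The pair $(Y_t^*,\zeta_t)$ is independent of $(G,G'',O^{-t})$.

Condition on $O^{-t}$ and $Y_t^*=x$. Then $\hat\zeta_t$ is a fixed function of $G_t(x)/s+\zeta_t$, and $G_t(x)$, $G_t''(x)$ are iid. Apply Lemma 2 with $a=G_t(x)/s$ and $b=G_t''(x)/s$, and average. This gives

$$\mathbb E\int\phi\{(G_t-G_t'')/s\}\,d\mu_t\le L\,\mathbb ED(\zeta_t,\hat\zeta_t).$$

Use (11) with $\widehat G=G''$ and sum over $t$ to get $e(s)\le L\sum_t\mathbb ED(\zeta_t,\hat\zeta_t)$. The lemma follows from (13). ♢

**Lemma 4.** *Let $\xi$ be a random real array indexed by the pairs $(t,y)$, with $\mathbb E\xi=0$ and $|\xi|\le\kappa$. Suppose that $g\mapsto\langle g,\xi\rangle=\int g\xi\,d\nu$ has Bernstein constant $B_0$. Then every centred random function $G$ on the same probability space satisfies*

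$$\mathbb E\langle G,\xi\rangle\le L(B_0+\kappa)\,\Gamma(G).$$

*Proof of Lemma 4.* *Step 1: a chain of replicas.* We have $\int_0^\infty e(s)\,ds=\int_1^2\sum_{k\in\mathbb Z}2^ke(u2^k)\,du$. By Lemma 3, there is $u\in[1,2]$ such that the scales $s_k=u2^k$ satisfy $\sum_ks_ke(s_k)\le L\,\Gamma(G)$.

Fix integers $k_0<k_1$. For $k_0\le k\le k_1$, let $O_k$ be an experiment at scale $s_k$. All experiments use the same $G$. Their design points and noises are independent of each other and of $(G,\xi)$. Put $\mathcal O_k=(O_k,\ldots,O_{k_1})$, and let $G_k$ be a replica given $\mathcal O_k$, drawn with fresh randomness. For $k>k_1$, let $\mathcal O_k$ be empty and let $G_k=\widetilde G$, a single independent copy of $G$.

Write $\delta_k=\mathbb Ed_{s_k}(G,G_k)$. By (11), $\delta_k\le4e(s_k)$ for $k\le k_1$. For $k>k_1$ we have $\delta_k\le\mathbb E\|G-\widetilde G\|^2/s_k^2$. Thus

$$\Lambda:=\sum_{k\ge k_0}s_k\delta_k\le L\,\Gamma(G)+\mathbb E\|G-\widetilde G\|^2/s_{k_1}. \tag{14}$$

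*Step 2: the information in the chain.* Let $I_k$ be the mutual information between $G$ and $\mathcal O_k$. It is zero for $k>k_1$. By Jensen's inequality, the Kullback–Leibler divergence between the standard Cauchy law and its shift by $a$ is at most

$$\log\mathbb E\,\frac{1+(\zeta+a)^2}{1+\zeta^2}=\log(1+a^2/2)\le L\sum_{i\ge1}\phi(2^{-i}a).$$

Let $P_g$ be the law of $O_k$ when $G=g$. For $k\le k_1$, the chain rule and convexity of the divergence give

$$I_k-I_{k+1}\le\mathbb E\,\mathrm{KL}(P_G\,\|\,P_{G_{k+1}})\le L\sum_{j>k}\mathbb Ed_{s_j}(G,G_{k+1})\le L\sum_{j>k}\delta_j.$$

The last step uses (11), since $\mathcal O_j$ is a part of $\mathcal O_{k+1}$. Therefore $I_k\le L\sum_{j>k}(j-k)\delta_j$, and

$$\sum_{k\ge k_0}s_kI_k\le L\Lambda. \tag{15}$$

*Step 3: truncation.* Put $\Delta_k=G_k-G_{k+1}$. At each point $(t,y)$, let $\tau$ be the least $k\ge k_0$ such that $|\Delta_j|\le s_j$ for all $j\ge k$. Then $\tau\le k_1+1$, and

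$$G=\widetilde G+\sum_{k=k_0}^{k_1}h_k+r,\qquad h_k=\Delta_k\mathbf 1_{\{\tau\le k\}},\qquad r=G-G_\tau. \tag{16}$$

By independence, $\mathbb E\langle\widetilde G,\xi\rangle=0$.

The function $h_k$ is bounded by $s_k$, and it is computed from $\mathcal O_k$ and independent randomness. By the data processing inequality, its mutual information with $\xi$ is at most $I_k$. If $h_k$ and $\xi$ were independent, (4) would give

$$\mathbb E\exp\{\langle h_k,\xi\rangle/(B_0s_k)-\|h_k\|^2/s_k^2\}\le1.$$

The Donsker–Varadhan inequality therefore gives

$$\mathbb E\langle h_k,\xi\rangle\le B_0s_k\big(I_k+\mathbb E\|h_k\|^2/s_k^2\big).$$

Also $\mathbb E\|h_k\|^2/s_k^2\le\mathbb Ed_{s_k}(G_k,G_{k+1})\le2\delta_k+8\delta_{k+1}$. Together with (15), this yields

$$\sum_k\mathbb E\langle h_k,\xi\rangle\le LB_0\Lambda. \tag{17}$$

*Step 4: the remainder.* Fix a point $(t,y)$ and put $\Sigma=\sum_{k\ge k_0}s_k\phi\{(G-G_k)/s_k\}$. We show that $|r|\le32\Sigma+2s_{k_0}$. Note that $|G_k-G_\tau|\le s_k$ for all $k\ge\tau$. There are three cases.

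- If $|r|\ge2s_\tau$, choose $k\ge\tau$ with $2s_k\le|r|<4s_k$. Then $|G-G_k|\ge s_k$, so $\Sigma\ge s_k>|r|/4$.
- If $|r|<2s_\tau$ and $\tau>k_0$, then $|\Delta_{\tau-1}|>s_\tau/2$. One of $|G-G_\tau|$ and $|G-G_{\tau-1}|$ therefore exceeds $s_\tau/4$, so $\Sigma\ge s_\tau/16>|r|/32$.
- If $|r|<2s_\tau$ and $\tau=k_0$, the bound is immediate.

Integrating over $\nu$ and using $|\xi|\le\kappa$, we get $\mathbb E\langle r,\xi\rangle\le\kappa(32\Lambda+2ns_{k_0})$. Combine this with (14), (16) and (17), and let $k_0\to-\infty$ and $k_1\to\infty$. ♢

*Proof of Theorem 1.* Part (b) follows from (2) with $\Phi(x)=e^{x/C}$.

For (a), first suppose that the sequence is finite and each $\mu_t$ has finite support. Let $G$ be a random function determined by $Y$. Centring $G$ changes none of $S(G)$, $M(G)$, $H(G)$ and $\Gamma(G)$.

The coupling of Lemma 1 gives $\mathbb EM(G)\le m\kappa\,\Gamma(G)$. The same lemma shows that $H=S-M$ has Bernstein constant $B+m\kappa$. Apply Lemma 4 with $\xi_t=q_t-\mathbb Eq_t$ and add the two bounds. This gives

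$$\mathbb ES(G)\le C\,\Gamma(G),\qquad C=L(B+m\kappa). \tag{18}$$

To each coupling of $Y$ and $Y^*$ attach the array

$$\mathbb P(Y=y,\ Y_t^*=x)-\mathbb P(Y=y)\mu_t(x),$$

indexed by $(y,t,x)$. These arrays form a compact convex set $\mathcal K$. Identity (5) says that $\mathcal K$ contains the array

$$C^{-1}\,\mathbb P(Y=y)\{\mathbf 1_{\{y_t=x\}}-\mathbb P(Y_t=x)\}. \tag{19}$$

A linear functional on arrays is the same thing as a random function $G$ determined by $Y$. Its value at (19) is $\mathbb ES(G)/C$. Its maximum over $\mathcal K$ is $\Gamma(G)$, because every coupling of $G$ and $Y^*$ extends to a coupling of $Y$ and $Y^*$. By (18), no linear functional separates (19) from $\mathcal K$. So (19) belongs to $\mathcal K$.

In the general case, identify the state space with a Borel subset of $\{0,1\}^{\mathbb N}$. Keep only the first $k$ digits of the first $k$ observations. Condition 1 and (4) hold for this finite sequence with the same constants, so it has a coupling that satisfies (5).

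Pad these couplings with zeros. By compactness, a subsequence converges weakly to a coupling of $Y$ and $Y^*$. For functions $\chi$ and $h$ of finitely many digits, the identity

$$C\,\mathbb E[\chi(Y)\{h(Y_t^*)-\mu_th\}]=\mathbb E[\chi(Y)\{h(Y_t)-\mathbb Eh(Y_t)\}]$$

holds for all large $k$, and hence in the limit. The monotone class theorem extends it to all bounded measurable $\chi$ and $h$. This proves (5), and (2) follows by the conditional Jensen inequality. ♢

## References

Adamczak, R. (2008). A tail inequality for suprema of unbounded empirical processes with applications to Markov chains. *Electron. J. Probab.* **13** 1000–1034.

Alquier, P. and Doukhan, P. (2026). Empirical concentration for chains with infinite memory. arXiv:2610.32265.

Asadi, A., Abbe, E. and Verdú, S. (2018). Chaining mutual information and tightening generalization bounds. *Adv. Neural Inf. Process. Syst.* **31**.

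Banna, M., Merlevède, F. and Youssef, P. (2016). Bernstein-type inequality for a class of dependent random matrices. *Random Matrices Theory Appl.* **5** 1650006.

Bednorz, W. and Latała, R. (2014). On the boundedness of Bernoulli processes. *Ann. of Math.* **180** 1167–1203.

Bednorz, W. and Martynek, R. (2022). The suprema of infinitely divisible processes. *Ann. Probab.* **50** 397–417.

Borkovec, M. and Klüppelberg, C. (2001). The tail of the stationary distribution of an autoregressive process with ARCH(1) errors. *Ann. Appl. Probab.* **11** 1220–1241.

de Bernardini, D. F., Gallesco, C. and Popov, S. (2018). On uniform closeness of local times of Markov chains and i.i.d. sequences. *Stochastic Process. Appl.* **128** 3221–3252.

Dedecker, J. and Gouëzel, S. (2015). Subgaussian concentration inequalities for geometrically ergodic Markov chains. *Electron. Commun. Probab.* **20**, no. 64.

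Giné, E. and Guillou, A. (2001). On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals. *Ann. Inst. H. Poincaré Probab. Statist.* **37** 503–522.

Giné, E., Latała, R. and Zinn, J. (2000). Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II* 13–38. Birkhäuser, Boston.

Gorodetskii, V. V. (1977). On the strong mixing property for linear sequences. *Theory Probab. Appl.* **22** 411–413.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

Ledoux, M. (2001). *The Concentration of Measure Phenomenon.* Amer. Math. Soc., Providence.

Liu, J. (2025). Simple and sharp generalization bounds via lifting. Preprint.

Liu, J. and Zadik, I. (2026). A Bayesian proof of the Bernoulli theorem. Preprint.

Merlevède, F., Peligrad, M. and Rio, E. (2009). Bernstein inequality and moderate deviations under strong mixing conditions. In *High Dimensional Probability V* 273–292. IMS, Beachwood.

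Meyn, S. P. and Tweedie, R. L. (1993). *Markov Chains and Stochastic Stability.* Springer, London.

Neumann, M. H. (1998). Strong approximation of density estimators from weakly dependent observations by density estimators from independent observations. *Ann. Statist.* **26** 2014–2048.

Ossiander, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. *Ann. Probab.* **15** 897–919.

Paulin, D. (2015). Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electron. J. Probab.* **20**, no. 79. Corrected version: arXiv:1212.2015v5.

Phandoidaen, N. and Richter, S. (2022). Empirical process theory for locally stationary processes. *Bernoulli* **28** 453–480.

Rao, S. (2019). A Hoeffding inequality for Markov chains. *Electron. Commun. Probab.* **24**, no. 14.

Samson, P.-M. (2000). Concentration of measure inequalities for Markov chains and Φ-mixing processes. *Ann. Probab.* **28** 416–461.

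Shao, Q.-M. (2000). A comparison theorem on moment inequalities between negatively associated and independent random variables. *J. Theoret. Probab.* **13** 343–356.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** 389–434.

van Handel, R. (2025). On the subgaussian comparison theorem. Preprint.

Villani, C. (2009). *Optimal Transport: Old and New.* Springer, Berlin.

Wu, W. B. (2003). Nonparametric estimation for stationary processes. Technical Report 536, Department of Statistics, University of Chicago.

Wu, W. B. and Mielniczuk, J. (2002). Kernel density estimation for linear processes. *Ann. Statist.* **30** 1441–1459.

Zadik, I. (2026). A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. Preprint.
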